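# GLOBAL CONVERGENCE OF LIMITED-MEMORY VARIABLE METRIC METHODS WITHOUT BOUNDED SECOND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This contribution concerns the limited-memory (LM) variable metric (VM) methods of Vlček and Luksan [12], which are known to converge for uniformly convex functions with bounded second derivatives. We keep uniform convexity and show that a Hölder continuous gradient suffices, provided that its exponent is close enough to one. We also show that the required exponent must tend to one as the memory grows.

We consider iterations $x_{k+1}=x_k+s_k$, $s_k=-t_kH_kg_k$, $k\ge0$, for a differentiable function $f:\mathbb R^N\to\mathbb R$. Here $g_k=\nabla f(x_k)$, $f_k=f(x_k)$, and $H_k$ is symmetric positive definite. We write
$$y_k=g_{k+1}-g_k,\qquad b_k=s_k^Ty_k,\qquad \delta_k=-g_k^Ts_k .$$
The stepsize $t_k>0$ is any number satisfying the Wolfe conditions
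$$f_{k+1}\le f_k-\varepsilon_1\delta_k,\qquad b_k\ge(1-\varepsilon_2)\delta_k, \tag{1}$$
where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. When the index $k$ is dropped, the subscript $-$ stands for $k-1$.

The L-BFGS method [7], [10] builds $H_k$ from the last $m$ pairs $(s_j,y_j)$. In [12] each pair is first corrected by a multiple of the preceding one, controlled by a parameter $\sigma_j$. The convergence theorems in [7] and [12, Theorem 4.1] assume two-sided bounds on the Hessian. Mannel [9] treats L-BFGS for uniformly convex functions with Lipschitz gradient. He also covers merely continuous gradients, but for a modified method that skips pairs and restricts the scaling. The recent complexity bounds [6] for the full BFGS method again use a Lipschitz gradient. Failures are known for memoryless BFGS on a nonsmooth convex function [1], for BFGS-type methods on nonconvex functions [4], [5], and for the DFP method on uniformly convex functions [8].

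We study the unmodified methods of [12] for uniformly convex $f$ whose gradient is Hölder continuous on bounded sets with exponent $\alpha\in(0,1]$. An example is $|Ax-z|^2+|x|^2+\sum_i|x_i|^{1+\alpha}$. We know of no earlier convergence theorem for these methods in this setting when $\alpha<1$. Throughout we put
$$\theta=\frac{1-\alpha}{1+\alpha},\qquad \bar m=\max(m,2).$$
Our results are as follows.

- If $\theta<1/(\bar m+1)$, every method of the family converges.
- If $\theta\le1/(2+\sqrt{2m+4})$, every method with $\sigma_k^2=O(t_k)$ converges. This includes L-BFGS.
- If $7/\sqrt m\le\theta\le1/3$, then in dimension $3m+1$ a run with $\sigma_k^2\le4t_k$ can converge to a nonstationary point.

Both convergence results come with rates. For the methods with $\sigma_k^2=O(t_k)$, the critical Hölder exponent is thus $1-\Theta(m^{-1/2})$ as $m\to\infty$.

Section 2 gives properties of the update and Section 3 recalls the algorithm. Convergence is proved in Section 4, and the counterexample is constructed in Section 5.

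## 2. The class of methods

For $\sigma\in(-1,1)$ let
$$\chi=\sigma\sqrt{b/b_-},\qquad \bar s=s-\chi s_-,\qquad \bar y=y-\chi y_-,\qquad \bar b=\bar s^Ty,$$
and suppose $\bar b>0$. With $w=y/\sqrt b$, $\bar w=w-\sigma w_-$ and $p=\sqrt b\,\bar s/\bar b$, the update of [12] reads
$$H_+=(1-\sigma^2)pp^T+\bar VH\bar V^T,\qquad \bar V=I-\bar s\bar y^T/\bar b=I-p\bar w^T. \tag{2}$$
For $\sigma=0$ it is the BFGS update. By [12, Theorem 2.1],
$$H_+y=s\quad\text{if }\sigma=0\text{ or }Hy_-=s_-. \tag{3}$$
Directly from (2),
$$H_+v=\bar VHv\ \text{ if }\bar s^Tv=0,\qquad H_+v=Hv\ \text{ if also }\bar y^THv=0. \tag{4}$$

Since $p^Tw=1$, the matrix $W=I-pw^T$ is a projection, although $\bar V$ need not be. The first lemma lets us work with $W$. We write $|v|_H=(v^THv)^{1/2}$ and use the spectral norm for matrices.

**Lemma 2.1.** *Let $H$ be symmetric positive definite. Then so is $H_+$, and for all $v$*
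$$\|H_+^{-1}\|\le\|H^{-1}\|+|\bar w|^2/(1-\sigma^2), \tag{5}$$
$$|w|_{H_+}^2=1-\sigma^2+\sigma^2|w_-|_H^2,\qquad |v|_{H_+}\le|W^Tv|_H+|w|_{H_+}|p^Tv|. \tag{6}$$

*Proof.* From $v=\bar V^Tv+(p^Tv)\bar w$ and the Cauchy–Schwarz inequality,
$$|v|^2\le\big(\|H^{-1}\|+|\bar w|^2/(1-\sigma^2)\big)\,|v|_{H_+}^2 .$$
This gives positive definiteness and (5), a norm version of a trace bound in [12, Lemma 4.1]. The equality in (6) follows from $\bar V^Tw=\sigma w_-$. For the inequality write $v=W^Tv+(p^Tv)w$. The vector $W^Tv$ is orthogonal to $p$, so $|W^Tv|_{H_+}=|W^Tv|_H$. ∎

**Lemma 2.2.** *Let $Q$ be symmetric positive semidefinite and $Q_+=pp^T+WQW^T$. Then*
$$\det(I+Q_+)\le(1+|w|^2)\;p^T(I+Q)^{-1}p\;\det(I+Q).$$

*Proof.* The restriction of a positive definite form $A$ to $p^\perp$ has determinant $\det A\cdot p^TA^{-1}p/|p|^2$. The forms $I+Q$ and $I+Q_+$ agree on $p^\perp$, so this number is the same for both. It remains to note that
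$$1=(p^Tw)^2\le p^T(I+Q_+)^{-1}p\cdot w^T(I+Q_+)w,\qquad w^T(I+Q_+)w=|w|^2+1.\qquad∎$$

## 3. Implementation

We restate Algorithm 3.1 of [12]. It stops if a zero gradient is found.

**Algorithm 3.1**

*Data:* An integer $m\ge1$, numbers $\bar\sigma,\lambda\in(0,1)$, and the constants in (1).

*Step 0: Initiation.* Take $x_0\in\mathbb R^N$, $H_0=I$ and $k=0$.

*Step 1: Line search.* Find $t_k$ satisfying (1) and form $x_{k+1}$, $y_k$, $b_k$.

*Step 2: Update preparation.* For $k=0$ put $\sigma_0=0$. For $k>0$ let $\nu=\operatorname{sgn}(s_-^Ty)$ if $|s_-^Ty|>20t|s_-^Tg|$, and $\nu=-\operatorname{sgn}(s_-^Tg)$ otherwise. Select $\hat\sigma_k\in[0,\bar\sigma]$ and put $\sigma_k=\nu\hat\sigma_k$. If $\sigma_ks_-^Ty>\lambda\sqrt{bb_-}$, replace $\sigma_k$ by $\lambda\nu\sqrt{bb_-}/|s_-^Ty|$.

*Step 3: Update definition.* Obtain $H_{k+1}$ from $(b_k/|y_k|^2)I$ by the updates (2) with indices $\max(0,k-m+1),\dots,k$, in this order.

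*Step 4: Loop.* Increase $k$ by one and return to Step 1.

Step 2 guarantees
$$|\sigma_k|\le\bar\sigma,\qquad \bar b_k\ge(1-\lambda)b_k. \tag{7}$$
Some of our results concern runs for which, with a constant $c_0$,
$$\sigma_k^2\le c_0t_k\quad\text{for all }k. \tag{8}$$
Since $t_k$ is known in Step 2, this can be enforced by choosing $\hat\sigma_k=\bar\sigma\min(1,\sqrt{t_k})$. That choice equals the constant one whenever the unit stepsize is accepted.

## 4. Global convergence

**Assumption 4.1.** *The function $f$ is differentiable, $f(x)-\underline G|x|^2/2$ is convex for some $\underline G>0$, and $\nabla f$ is Hölder continuous with exponent $\alpha\in(0,1]$ on bounded sets.*

In the following lemmas, Assumption 4.1 holds and the run is infinite. Let $x^*$ be the minimizer and $F_k=f_k-f(x^*)$. The letters $C,c$ denote positive constants that do not depend on the iteration index or on the number $\Lambda$ below.

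The quotients $|w_k|^2=|y_k|^2/b_k$ need not be bounded. A very small $\delta_k$ permits a large $|w_k|$, which can spoil the following matrices and cause a still smaller step. We have to show that this feedback is contractive.

**Lemma 4.1.** *For all $k$,*
$$|s_k|^2\le Cb_k,\qquad |p_k|\le C,\qquad c\le|w_k|^2\le C\delta_k^{-\theta}, \tag{9}$$
$$cF_k\le|g_k|^2\le C\,\|H_k\|\,\|H_k^{-1}\|\,\delta_k^{1-\theta}. \tag{10}$$

*Proof.* Uniform convexity gives $b_k\ge\underline G|s_k|^2$, hence $|w_k|^2\ge\underline G$. It also gives $|g_k|^2\ge2\underline GF_k$. The bound on $p_k$ follows from (7) and
$$p=(b/\bar b)\big(s/\sqrt b-\sigma s_-/\sqrt{b_-}\big). \tag{11}$$

The iterates lie in a compact level set. Let $L$ be a Hölder constant of $\nabla f$ on its closed unit neighbourhood, so large that all $|y_k|\le2L$. The function $D(x)=f(x)-f_k-g_k^T(x-x_k)$ is nonnegative, with $D(x_{k+1})\le\delta_k$ and $\nabla D(x_{k+1})=y_k$. For $\tau=(|y_k|/2L)^{1/\alpha}\le1$ we get
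$$0\le D(x_{k+1}-\tau y_k/|y_k|)\le\delta_k-\tau|y_k|+L\tau^{1+\alpha}=\delta_k-\tau|y_k|/2 .$$
As $1+1/\alpha=2/(1-\theta)$, this means $|y_k|^2\le C\delta_k^{1-\theta}$. Together with (1), this completes (9). Finally, by (1),
$$\frac{|g_k|^2}{\|H_k\|\|H_k^{-1}\|}\le\frac{(g_k^TH_kg_k)^2}{|H_kg_k|^2}=\frac{\delta_k^2}{|s_k|^2}\le\frac{|y_k|^2}{(1-\varepsilon_2)^2},$$
which completes (10). ∎

Let $J_k=\{j\ge0:\ k-m\le j<k\}$. Let $Q_k$ arise from the zero matrix by the updates of Lemma 2.2 with indices in $J_k$, that is,
$$Q_k=\sum_{j\in J_k}z_{kj}z_{kj}^T,\qquad z_{kj}=W_{k-1}\cdots W_{j+1}p_j .$$
Then $Q_0=0$ and
$$Q_{k+1}\preceq p_kp_k^T+W_kQ_kW_k^T. \tag{12}$$

**Lemma 4.2.** *Let $\Lambda\ge1$ and $|w_j|^2\le\Lambda$ for all $j<k$. Then*
$$\|H_k^{-1}\|\le C\Lambda,\qquad H_k\preceq C\Lambda(I+Q_k),\qquad \|H_k\|\le C\Lambda^{\bar m-1}.$$

*Proof.* The case $k=0$ is trivial. For $k\ge1$ the initial matrix is $\gamma I$ with $\gamma=|w_{k-1}|^{-2}$, so $1/\Lambda\le\gamma\le C$. The first bound follows from (5) and (7).

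By induction, the equality in (6) shows that $|w|_{H_+}^2\le\gamma\Lambda$ in each update used to build $H_k$. We apply the inequality in (6) to these updates, starting from the last. Since $W_{k-1}\cdots W_{\min J_k}=I-\sum_{j\in J_k}z_{kj}w_j^T$, we obtain
$$|v|_{H_k}\le\sqrt\gamma\,|v|+2\sqrt{\gamma\Lambda}\sum_{j\in J_k}|z_{kj}^Tv| .$$
This gives the second bound.

By (9), $\|W_j\|\le C|w_j|$. For $j<k-1$, the vector $z_{kj}$ contains at most $m-1$ factors $W$, one of which satisfies $\sqrt\gamma\,\|W_{k-1}\|\le C$. Also $\sqrt\gamma\,|z_{k,k-1}|\le C$. Thus $\gamma|z_{kj}|^2\le C\Lambda^{\bar m-2}$ for all $j\in J_k$, and the third bound follows. ∎

Under (8), the exponent of $\Lambda$ can be reduced from order $m$ to order $1+m\theta$. The use of determinants goes back to Powell [11]; see also [3]. Here we apply it to $I+Q_k$. A very short step lowers this determinant, which offsets the large $|w_j|$ that the step permits.

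**Lemma 4.3.** *Let (8) hold and let $\Lambda$ be as in Lemma 4.2. Then*
$$\|H_k\|\le C\Lambda\,(\Lambda^2/F_k)^{m\theta/(1-\theta)} .$$

*Proof.* Put $K=\Lambda^2/F_k\ge1/F_0$ and let $j<k$. By Lemma 4.2 and (10),
$$t_j=\delta_j/g_j^TH_jg_j\le C\Lambda\delta_j/F_k .$$
Moreover $(I+Q_j)^{-1}\preceq C\Lambda H_j^{-1}$ and $s_j^TH_j^{-1}s_j=t_j\delta_j\le Ct_jb_j$. Hence (11), (9) and (8) give
$$p_j^T(I+Q_j)^{-1}p_j\le C(\Lambda t_j+\sigma_j^2)\le CK\delta_j .$$
The left side is also at most $C$. With $\zeta_j=\max(0,-\ln(K\delta_j))$ we therefore have
$$p_j^T(I+Q_j)^{-1}p_j\le Ce^{-\zeta_j},\qquad 1+|w_j|^2\le CK^\theta e^{\theta\zeta_j}.$$

Let $\Psi_j=\ln\det(I+Q_j)$ and $A=\theta\ln K+C$, with $C$ sufficiently large; in particular $A\ge0$. Fix $j\le k$ and put $j'=\max(j-m,0)$. Lemma 2.2 and (12), applied along $Q_{j'},\dots,Q_j$, yield
$$\Psi_j-\Psi_{j'}\le\sum_{i\in J_j}\big(A-(1-\theta)\zeta_i\big).$$
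We can also apply Lemma 2.2 along the construction of $Q_j$ from zero, using only $p_i^T(I+Q)^{-1}p_i\le C$. This yields
$$\Psi_j\le\sum_{i\in J_j}(A+\theta\zeta_i).$$
Adding these inequalities with weights $\theta$ and $1-\theta$ eliminates all $\zeta_i$:
$$\Psi_j\le mA+\theta\Psi_{j'} .$$
Since $\Psi_0=0$, we get $\Psi_k\le mA/(1-\theta)$. Now use $\|I+Q_k\|\le e^{\Psi_k}$ and Lemma 4.2. ∎

**Theorem 4.1.** *Let $f$ satisfy Assumption 4.1 and let one of the following hold.*

*(a) $\theta<1/(\bar m+1)$, that is, $\alpha>\bar m/(\bar m+2)$. In this case put*
$$r=\frac1{1-(\bar m+1)\theta}.$$

*(b) The run satisfies (8) and $\theta\le1/(2+\sqrt{2m+4})$. In this case put*
$$r=\frac{1+(m-1)\theta}{(1-\theta)(1-3\theta)-2m\theta^2}.$$

*Then Algorithm 3.1 either stops at $x^*$, or $x_k\to x^*$ and $g_k\to0$. If $\alpha<1$, then $F_k=O(k^{-1/(r-1)})$. If $\alpha=1$, then $F_k\to0$ linearly.*

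*Proof.* Consider an infinite run and let $\delta_k^*=\min(1,\delta_0,\dots,\delta_{k-1})$. By (9) we may take $\Lambda=C(\delta_k^*)^{-\theta}$. Then (10) and Lemmas 4.2 and 4.3 give
$$\delta_k^{1-\theta}\ge c\,F_k^{\,a_1}(\delta_k^*)^{a_2}. \tag{13}$$
In case (a) we have $a_1=1$ and $a_2=\bar m\theta$. In case (b) we have $a_1=1+m\theta/(1-\theta)$ and $a_2=2\theta a_1$. The bound on $\theta$ in (b) is equivalent to $2m\theta^2+4\theta\le1$. It follows that in both cases $a_2<1-\theta$ and $r=a_1/(1-\theta-a_2)$.

Choose $c_1>0$ so small that $c_1F_0^r\le1$ and $c_1^{1-\theta}\le c\,c_1^{a_2}$. We claim that $\delta_k^*\ge c_1F_k^r$ for all $k$. This holds for $k=0$. If it holds for $k$, then (13) gives $\delta_k\ge c_1F_k^r$, and hence $\delta_{k+1}^*\ge c_1F_{k+1}^r$.

By (1) we conclude that
$$F_{k+1}\le F_k-\varepsilon_1c_1F_k^r .$$
For $\alpha=1$ we have $r=1$, which is linear convergence. For $\alpha<1$ we have $r>1$, and $F_{k+1}^{1-r}\ge F_k^{1-r}+(r-1)\varepsilon_1c_1$ gives the stated rate. Uniform convexity and continuity of $\nabla f$ then give $x_k\to x^*$ and $g_k\to0$. ∎

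For the memory $m=10$ used in [12], part (a) covers $\alpha>5/6$ and part (b) covers $\alpha\ge3/4$.

## 5. A counterexample

We prescribe a run first and fit a function to it afterwards, in the spirit of [4], [5]. The fitting uses the Hölder case of a theorem of Azagra, Le Gruyer and Mudarra.

**Lemma 5.1** ([2, Theorem 4.11]). *Let points $x_a\in\mathbb R^N$, numbers $f_a$ and vectors $g_a$ satisfy, for some $c>0$ and all $a,l$,*
$$D_{al}:=f_a-f_l-g_l^T(x_a-x_l)\ge c\,|g_a-g_l|^{1+1/\alpha}.$$
*Then some convex function on $\mathbb R^N$ with $\alpha$-Hölder gradient has value $f_a$ and gradient $g_a$ at every $x_a$.*

**Theorem 5.1.** *Let $1/2\le\alpha<1$, $m\ge49/\theta^2$ and $N=3m+1$, and let $\bar\sigma,\lambda,\varepsilon_1,\varepsilon_2$ be any admissible parameters. Then there are a function satisfying Assumption 4.1 and an infinite run of Algorithm 3.1 whose iterates converge to a nonstationary point. The run satisfies $\sigma_k\in\{0,\bar\sigma\}$, $\sigma_k^2\le4t_k$ and the strong Wolfe condition $|g_{k+1}^Ts_k|\le\varepsilon_2\delta_k$.*

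*Proof.* Put $n=\lceil8/\theta^2\rceil$ and $\kappa=\min(\varepsilon_2,1/4)$. Since $\theta\le1/3$, we have $m\ge6n+2$.

The run consists of cycles of $m+1$ steps. A cycle begins with a very short step that records a large curvature almost along the gradient. Then $n$ blocks of six steps build up a large eigenvalue of the VM matrix. This eigenvalue produces the first step of the next cycle.

Each cycle has a scale $\Delta$, and the next one has scale $\Delta'=\Delta^4$. We put $\gamma=\Delta^\theta$. The constants implied by $\lesssim$ and $\asymp$ depend only on $m,\theta,\bar\sigma,\kappa$. The first scale is taken sufficiently small, and limits refer to $\Delta\to0$. Within a cycle the steps are numbered $-1,0,\dots,m-1$, so step $m$ is step $-1$ of the next cycle.

**(i) The start of a cycle.** We require $\sigma_{-1}=0$ and
$$\begin{gathered}g_0=e,\qquad y_{-1}=\eta(e+\xi),\qquad s_{-1}=\eta\Delta^2v,\qquad 0<\eta\le1,\qquad \tfrac12\le|e|\le2,\\ e^T\xi=e^Tv=0,\qquad \xi^Tv=1,\qquad |\xi|^2=\Delta/\gamma,\qquad |v|^2\le1/\Delta .\end{gathered} \tag{14}$$
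We also require $e$ to be orthogonal to all vectors $\bar s_l,\bar y_l$ with $l<-1$ that are stored at $x_0$. Note that $\delta_{-1}=b_{-1}=\eta^2\Delta^2$.

For the first cycle take orthogonal vectors $e,\xi$ with $|e|=1$ and $|\xi|^2=\Delta/\gamma$, and put $\eta=1$, $v=\xi/|\xi|^2$. Then $g_{-1}=-\xi$, so the run begins with a steepest descent step, as it must.

**(ii) A biorthogonal system.** Block $i$, $1\le i\le n$, consists of the indices $j,\dots,j+5$, where always $j=6i-5$. Put $h_{j+1}=h_{j+3}=\Delta$ in each block, and $h_l=\gamma\Delta$ for all other $1\le l\le m$.

Choose $\pi_1,\dots,\pi_m$ orthogonal to $e$ and to the at most $2m$ vectors stored at $x_0$, hence also to $\xi$ and $v$, such that
$$\gamma|\pi_l|^2=h_l-\Delta^2,\qquad \gamma\pi_a^T\pi_l=-\Delta^2\quad(a\ne l).$$
This is possible because $N=3m+1$ and the prescribed Gram matrix is positive definite for small $\Delta$. Define
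$$\varphi_0=e,\qquad \psi_0=e/|e|^2-v,\qquad \varphi_l=e+\xi+\pi_l,\qquad \psi_l=(\Delta^2v+\gamma\pi_l)/h_l\quad(l\ge1).$$
Then $\varphi_l^T\psi_l=1$, $\varphi_a^T\psi_l=0$ for $a\ne l$, and $|\psi_l|\lesssim\Delta^{-1/2}$. Moreover
$$\gamma\Big|\sum_{l\ge1}c_l\varphi_l\Big|^2=\sum_{l\ge1}c_l^2h_l\quad\text{whenever }\sum_{l\ge1}c_l=0. \tag{15}$$

Let $\bar e=(1-\Delta/|\varphi_m|^2)\varphi_m$. This vector is orthogonal to $\psi_0,\dots,\psi_{m-1}$, and $\varphi_l^T\bar e=|\bar e|^2$ for $1\le l<m$. Put
$$\mu_0=\frac{(\varphi_1-\varphi_0)^T\bar e}{|\bar e|^2},\qquad Y_0=\varphi_1-\varphi_0-\mu_0\bar e,\qquad Y_i=\varphi_{j+2}-\varphi_j\quad(1\le i\le n).$$
All $Y_i$ are orthogonal to $\bar e$. Since $(\varphi_1-\varphi_0)^T\varphi_m=(\Delta-\Delta^2)/\gamma$, we have $\mu_0\asymp\Delta/\gamma$ and $|Y_0|^2\asymp\Delta/\gamma$. By (15), $|Y_i|^2=2\Delta$ for $i\ge1$.

**(iii) The steps $0,\dots,m-1$.** We define $g_l$ and $s_l=\delta_lu_l$ recursively. Call $l\in\{0,\dots,m-1\}$ *regular* unless it equals $j+4$ or $j+5$ in some block. For regular $l$ put
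$$g_l=\varphi_l,\qquad u_0=-\psi_0,\qquad u_l=u_{l-1}-\psi_l\quad(l\ge1).$$
Put $\delta_l=\gamma|y_l|^2$, with two exceptions: $\delta_{j+3}=\gamma|y_{j+3}|^2/(1-\kappa)$ in each block, and $\delta_{m-1}=\Delta$.

In block $i$ let $S=s_j+s_{j+1}$, $q=\varphi_{j+4}-\kappa Y_i$, and
$$\rho=\gamma|q-\varphi_{j+3}|^2,\qquad \omega=\gamma\Delta+\kappa^2(\delta_j+\delta_{j+1}),\qquad \bar h=\omega+\kappa^2\rho,\qquad \beta=\frac{\bar h}{\kappa(\delta_j+\delta_{j+1})}.$$
By (15), $\delta_j=\delta_{j+1}=(1+\gamma)\Delta$ and $\rho=(1+\gamma+2\kappa^2\gamma)\Delta$. Thus these four numbers do not depend on $i$, and $\bar h/\Delta\to3\kappa^2$, $\beta\to3\kappa/2$. Define
$$\begin{aligned}g_{j+4}&=\kappa\varphi_{j+3}+(1-\kappa)q,& u_{j+4}&=\big((\omega+\kappa\rho)u_{j+3}+\kappa S-\gamma\Delta\psi_{j+4}\big)/\bar h,\\ g_{j+5}&=g_{j+4}+\beta Y_i+R_iY_{i-1},& u_{j+5}&=u_{j+3}/\kappa .\end{aligned}$$
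Here $R_i>0$ is chosen so that $\delta_{j+4}=\gamma|y_{j+4}|^2=\bar\sigma^2\kappa^2\rho$. Such a number exists because $\gamma|\beta Y_i|^2=o(\Delta)$. It satisfies $R_1\asymp1$, and $R_i\asymp\gamma^{-1/2}$ for $i\ge2$. Finally put
$$\mu_i=-R_i\mu_{i-1}/\beta,\qquad g_m=\bar e+Y_n/\mu_n .$$
Then
$$|\mu_n|\asymp\Delta^{1-\theta(n+1)/2}\ge\Delta^{1-\theta n/2}\to\infty. \tag{16}$$

For $0\le l<m$, the vector $u_l$ is a combination of $\psi_0,\dots,\psi_l$ with bounded coefficients, and $g_l$ is a combination of $\varphi_0,\dots,\varphi_l,\bar e$. The definitions give
$$|u_l|\lesssim\Delta^{-1/2},\qquad \gamma|y_l|^2\lesssim\delta_l\lesssim\Delta. \tag{17}$$
For $l\ge j+5$, the vector $u_l$ is a combination of $u_{j+3}$ and vectors $\psi_a$ with $a>j+5$. For $l\ge1$ it is a combination of $u_1$ and vectors $\psi_a$ with $a>1$. By biorthogonality, the only nonzero products $Y_i^Tu_l$ with $0\le l<m$ are therefore
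$$Y_0^Tu_0=1,\qquad Y_i^Tu_j=Y_i^Tu_{j+1}=1,\qquad Y_i^Tu_{j+4}=1/\beta. \tag{18}$$
It follows that $g_l^Tu_l=-1$ and $g_{l+1}^Tu_l=0$, except that $g_{j+4}^Tu_{j+3}=-\kappa$. Hence $\delta_l=-g_l^Ts_l>0$, the strong Wolfe curvature condition holds, and
$$b_l/|y_l|^2=\gamma\qquad(0\le l\le m-2). \tag{19}$$

We choose $\hat\sigma_{j+4}=\bar\sigma$ in each block and $\hat\sigma_l=0$ otherwise. Since $s_{j+3}^Ty_{j+4}=0$ and $s_{j+3}^Tg_{j+4}<0$, Step 2 returns $\sigma_{j+4}=\bar\sigma$. For this update we find
$$\chi=\frac{\bar\sigma^2\kappa}{1-\kappa},\qquad \bar b_{j+4}=\delta_{j+4},\qquad \bar u:=\frac{\bar s_{j+4}}{\bar b_{j+4}}=u_{j+4}-u_{j+5}.$$
Since $\sigma_{j+3}=0$, the relation $H_+y=s$ in (3) holds for every update of the cycle.

**(iv) The algorithm generates the directions $u_0,\dots,u_{m-1}$.** By (i) and (4), the direction at $x_0$ is a positive multiple of $-\bar V_{-1}e=|e|^2u_0$.

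Fix $1\le l\le m-1$. In the construction of $H_l$, let $M_a$ be the matrix obtained after update $a-1$, so that $M_l=H_l$. The initial matrix is $\gamma I$ by (19), and pair $-1$ is still stored. Thus (4) gives $M_0\pi_a=\gamma\pi_a$, and (3) gives $M_0(e+\xi)=\Delta^2v$. Using (4) again,
$$M_{a'}\varphi_a=h_a\psi_a\qquad(0\le a'<a\le l). \tag{20}$$
If $l$ is regular, one more application of (4) gives $H_lg_l=h_l(\psi_l-u_{l-1})=-h_lu_l$.

Now let $l\in\{j+4,j+5\}$. The pairs $j,j+1,j+2$ are mutually conjugate, that is, $s_a^Ty_{a'}=0$ for distinct indices among them. Since $Y_i=y_j+y_{j+1}$, relations (3) and (4) give $M_{j+3}Y_i=S$. With (20) we obtain
$$M_{j+3}q=\gamma\Delta\psi_{j+4}-\kappa S,\qquad y_{j+3}^TM_{j+3}q=(1-\kappa)\omega .$$
We also have $\bar V_{j+3}^Tg_{j+4}=q$, $\delta_{j+3}=(1-\kappa)\rho$ and $b_{j+3}=(1-\kappa)^2\rho$. So (2) yields
$$M_{j+4}g_{j+4}=M_{j+3}q-(\omega+\kappa\rho)u_{j+3}=-\bar hu_{j+4}.$$
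This settles $l=j+4$. The stepsize there is $t=\delta_{j+4}/\bar h\to\bar\sigma^2/3$, so $\bar\sigma^2/4\le t<1$.

For $l=j+5$, note that $\bar u^Tg_{j+4}=0$. Also $y_{j+3}^Tu_{j+4}=\kappa(1-\kappa)\rho/\bar h$, whence $\bar y_{j+4}^Tu_{j+4}=1-t$. Writing $g_{j+5}=y_{j+4}+g_{j+4}$ and using (3), (4), we get
$$H_{j+5}g_{j+5}=s_{j+4}-\bar h\big(u_{j+4}-(1-t)\bar u\big)=-\bar h(1-t)u_{j+5}.$$

**(v) The direction at $x_m$.** Let $M_a$ now refer to the construction of $H_m$, which uses the pairs $0,\dots,m-1$. Its initial matrix will not matter. Put $E_i=Y_i+\mu_i\bar e$, so that
$$E_0=y_0,\qquad y_{j+4}=\beta E_i+R_iE_{i-1},\qquad g_m=E_n/\mu_n .$$
Define $T_0=s_0$, $\tau_i=Y_i^TT_i$ and
$$T_i=\big(s_{j+4}-R_iT_{i-1}+R_i^2\tau_{i-1}\bar u\big)/\beta .$$
Then $T_i$ lies in the span of $u_0,\dots,u_{6i}$. By (18),
$$\tau_0=\delta_0,\qquad \tau_i=(\delta_{j+4}+R_i^2\tau_{i-1})/\beta^2>0 .$$
Since $R_i\gtrsim1$, induction and (17) give
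$$|T_i|\lesssim\tau_i\Delta^{-1/2}. \tag{21}$$

We claim that $M_{6i+1}E_i=T_i$. For $i=0$ this is (3). Suppose that $M_jE_{i-1}=T_{i-1}$. By (4) and (18), the updates $j,\dots,j+3$ preserve this relation, and the next one gives
$$M_{j+5}E_{i-1}=T_{i-1}-R_i\tau_{i-1}\bar u .$$
Together with $M_{j+5}y_{j+4}=s_{j+4}$, this shows that $M_{j+5}E_i=T_i$. Update $j+5$ preserves the last relation, because $s_{j+5}^TE_i=0$, $\varphi_{j+6}^TT_i=0$ and
$$\beta\,g_{j+5}^TT_i=0-R_i^2\tau_{i-1}+R_i^2\tau_{i-1}=0 .$$
The claim follows.

The updates $6n+1,\dots,m-2$ leave the image of $E_n$ unchanged. For the last update we have $s_{m-1}^Tg_m=0$ and $y_{m-1}^TT_n=\tau_n/\mu_n$. Therefore
$$H_mg_m=-(\tau_n/\mu_n^2)\,u_m,\qquad u_m:=u_{m-1}-\mu_nT_n/\tau_n .$$
By (16), (18) and (21),
$$\bar e^Tu_m=0,\qquad Y_n^Tu_m=-\mu_n,\qquad |u_m|\lesssim|\mu_n|\Delta^{-1/2}. \tag{22}$$

**(vi) The next cycle.** With $\gamma'=(\Delta')^\theta$ put
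$$\eta'=\frac{|Y_n|}{|\mu_n|}\sqrt{\frac{\gamma'}{\Delta'}},\qquad e'=\frac{\bar e}{1-\eta'},\qquad \xi'=-\frac{Y_n}{\eta'\mu_n},\qquad v'=\eta'u_m .$$
Take $g_{m+1}=e'$, $s_m=\eta'(\Delta')^2v'$ and $\sigma_m=0$. By (16),
$$(\eta')^2\lesssim\Delta^{\theta n-5}\le\Delta^{19}. \tag{23}$$
Then $y_m=\eta'(e'+\xi')$, and the other equalities in (14) follow from (22) and the definitions. Also $|v'|^2\lesssim\gamma'/\Delta'$, so $|v'|^2\le1/\Delta'$ for small $\Delta$.

We have $|e'-e|\lesssim\Delta^{(1-\theta)/2}$, and these bounds have an arbitrarily small sum over all cycles. Hence the condition $1/2\le|e|\le2$ persists.

At $x_{m+1}$ the stored pairs are $1,\dots,m$. The vector $\bar e$ is orthogonal to $s_1,\dots,s_{m-1}$. It is also orthogonal to $y_1,\dots,y_{m-1}$, because $g_l^T\bar e=|\bar e|^2$ for $1\le l\le m$. Since $\sigma_1=0$, the vector $y_0$ does not enter $\bar y_1$. Thus all requirements of (i) hold again, and the construction continues indefinitely.

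**(vii) The objective function.** Put $f_{l+1}=f_l-\delta_l/2$ throughout the run. Then (1) holds. Every step of the run except the very first satisfies
$$|s_l|^2+|y_l|^{1+1/\alpha}\lesssim\delta_l. \tag{24}$$
For $0\le l<m$ this follows from (17), which gives $|s_l|^2\lesssim\delta_l^2/\Delta$ and $|y_l|^2\lesssim\delta_l\Delta^{-\theta}\lesssim\delta_l^{1-\theta}$. For $l=m$ we have $\delta_m=(\eta')^2\Delta^8$ and $|s_m|^2\le\delta_m$. Moreover, (23) and $\theta^2n\ge8$ give $(\eta')^{2\theta}\lesssim\Delta^{8(1-\theta)}$. Hence $|y_m|^2\lesssim(\eta')^2\lesssim\delta_m^{1-\theta}$.

Next we show that, for $-1\le a\le m$ and $-1\le l<m$,
$$g_a^Ts_l\le-\tfrac34\delta_l\quad(a\le l),\qquad g_a^Ts_l\ge-\tfrac14\delta_l\quad(a>l). \tag{25}$$

*Case $0\le a\le l$.* We prove $g_a^Tu_l\le-1$ by induction on $l$. The case $a=l$ is known, so let $a<l$. For regular $l$ we have $g_a^Tu_l=g_a^Tu_{l-1}$. For $l=j+4$ use $g_a^TS\le0$, $g_a^T\psi_{j+4}=0$ and $\omega+\kappa\rho\ge\bar h$. For $l=j+5$ use $g_a^Tu_{j+3}\le-\kappa$.

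*Case $a=-1$.* The case $l=-1$ is trivial. We have $g_{-1}=g_0-\eta(e+\xi)$, where $(e+\xi)^T\psi_0=0$ and $(e+\xi)^T\psi_l=\Delta^2/h_l\to0$ for $l\ge1$. Thus $g_{-1}^Tu_l\le-1+o(1)$ for $l\ge0$.

*Case $a>l\ge0$.* The product $g_a^Tu_l$ vanishes for regular $a$. By (18) it is at least $-\kappa$ for $a=j+4$ and $a=j+5$. By (16) it is $o(1)$ for $a=m$.

*Case $a>l=-1$.* Here $g_a^Tv\ge0$. Indeed $e^Tv=0$, $\varphi_a^Tv=1$ for $a\ge1$, $Y_i^Tv=0$ for $i\ge1$, and $Y_0^Tv=1-o(1)$.

Summing (25) over the steps between two points $x_a,x_l$ with indices in $\{-1,\dots,m\}$, we see that $D_{al}$ is at least one quarter of the sum of the $\delta$'s of these steps. By (24),
$$D_{al}\ge c\big(|x_a-x_l|^2+|g_a-g_l|^{1+1/\alpha}\big), \tag{26}$$
with $c>0$ independent of the cycle, unless one of the two points is the first point of the run.

Now let $-1\le a<m$, and let $x_l$ be any point of the run after $x_m$. By (24), the data $x_l,f_l,g_l$ differ from $x_m,f_m,g_m$ by $O\big((\Delta')^{(1-\theta)/2}\big)=O(\Delta^{4/3})$. All data are bounded, and $D_{am},D_{ma}\ge\delta_{m-1}/4=\Delta/4$. Hence $D_{al},D_{la}\ge\Delta/8$. By (24) the bracket in (26) is $O(\Delta)$, with the same exception as before. So (26) holds for these pairs too.

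Finally, the numbers $D_{al}$, $a\ne l$, that involve the first point of the run have a positive lower bound by the same estimates. After decreasing $c$, inequality (26) therefore holds for all pairs.

Take $\underline G=c$ and subtract from the data the values and gradients of $\underline G|x|^2/2$. This lowers $D_{al}$ by $c|x_a-x_l|^2/2$. Since the points are bounded and $1+1/\alpha\ge2$, the new data satisfy the hypothesis of Lemma 5.1. Adding $\underline G|x|^2/2$ to the resulting convex function gives an $f$ that satisfies Assumption 4.1 and interpolates the run.

By (24) the iterates converge. All gradients after the first have norm at least $1/4$, so the limit is not stationary. ∎

Theorems 4.1(b) and 5.1 show that, under (8) and for $m\ge441$, the critical value of $\theta$ for guaranteed convergence in all dimensions lies between $1/(2+\sqrt{2m+4})$ and $7/\sqrt m$. In particular, no exponent $\alpha<1$ suffices for all memories. Without (8) our bounds are $1/(m+1)$ and $7/\sqrt m$, and we have not determined the exact order. The counterexample uses some nonzero $\sigma_k$ and prescribed Wolfe stepsizes, so it does not establish failure of L-BFGS itself or of a particular line search routine.

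## References

[1] Asl, A., Overton, M. L.: Analysis of limited-memory BFGS on a class of nonsmooth convex functions. IMA J. Numer. Anal. 41 (2021), 1–27.

[2] Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. 274 (2018), 3003–3032; arXiv:1706.02235.

[3] Byrd, R. H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26 (1989), 727–739.

[4] Dai, Y.-H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. 13 (2002), 693–701.

[5] Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[6] Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

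[7] Liu, D. C., Nocedal, J.: On the limited memory BFGS method for large scale optimization. Math. Program. 45 (1989), 503–528.

[8] Liu, B., Wang, Z., Wen, Z., Yuan, Y., Zhang, L.: On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.

[9] Mannel, F.: A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805, 2024.

[10] Nocedal, J.: Updating quasi-Newton matrices with limited storage. Math. Comp. 35 (1980), 773–782.

[11] Powell, M. J. D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings 9, 1976, 53–72.

[12] Vlček, J., Lukšan, L.: Limited-memory variable metric methods that use quantities from the preceding iteration. In: Programs and Algorithms of Numerical Mathematics 15, Institute of Mathematics AS CR, Prague, 2010, 227–232.
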